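\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Gram}{\mathcal{G}}
\newcommand{\sym}{\mathrm{S}^n_{++}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

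\title{Certainty equivalence for analytic state-affine systems:\\
stabilization of compact attractors without control templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a separation principle for state-affine systems in which the state feedback is left unchanged and the target is any asymptotically stable compact set. For an analytic system and an analytic feedback, the state can be replaced by an estimate, on every compact subset of the basin of attraction, if and only if the system is detectable along the trajectories lying in the target. The result is global when the feedback is. If the system is observable on the target, a periodically read Kalman-like observer suffices, and the state feedback trajectories are recovered. For an equilibrium, this last statement holds for all locally Lipschitz data, provided that the estimate fed to the controller starts at the target. Examples show that analyticity cannot be weakened to smoothness in the equivalence, and that feeding the Kalman-like observer directly to the controller can fail.
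\end{abstract}

\section{Introduction}

A separation principle says that a stabilizing state feedback still stabilizes when it is fed by an observer. The classical nonlinear results \cite{TP94,JG96,AK99} ask that every input make the system observable, a property that most bilinear systems lack. The usual remedy is to alter the control so that it gathers information. Observation and stabilization phases alternate in \cite{Coron,ShimTeel}. The input is switched off when observability degrades in \cite{BS}. In \cite{BGSS}, the feedback is perturbed generically to keep the loop observable. An unaltered feedback is known to suffice for dissipative systems \cite{GK92,SBASG}, even under mere detectability at the target \cite{SBASG}.

The closest work uses control templates, introduced in \cite{ABGSS}: the feedback is sampled, and between samples the input follows a prescribed shape that guarantees observability. Sacchelli, Brivadis, Serres and Ben Yaacov \cite{SBSB} construct templates for state-affine systems whose matrices are polynomial in the input. Their main result \cite[Theorem~3.4]{SBSB} combines templates with a Kalman-like observer. It gives semi-global stabilization of an equilibrium that is exponentially stable under the state feedback and at which the system is observable. Both hypotheses are tied to the method. A template perturbs the input even when the estimate is exact, so the target must withstand that perturbation, and templates exist only if the null input is observable.

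Our starting point is that an analytic stabilizing feedback is its own template. Suppose that an estimation error is invisible for a short time along a trajectory of the state feedback loop. By analytic continuation it is invisible forever. Since the trajectory approaches the target, the error must vanish if the system is observable there, and decay if it is detectable there. It is therefore enough to let the estimate follow the state feedback dynamics and to correct it at isolated times.

We derive two results from this. In both, the input is the given feedback evaluated at an estimate. The target may be a limit cycle or any other compact attractor, and its stability need not be exponential.
First, for analytic data, detectability on the target is necessary and sufficient for such a separation principle on all compact subsets of the basin, and for a global one when the basin is the whole space (Theorem~\ref{th:main}). The controller has a clock, which starts at zero.
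Second, under observability on the target in arbitrarily short time, the template in the closed loop of \cite{SBSB} can be replaced by a copy of the plant, and the state feedback trajectories are recovered (Theorem~\ref{th:kalman}). For analytic data, the initial values of the copy and of the clock are free. For locally Lipschitz data, the copy starts on the target and the clock at zero. This restriction is absent from \cite{SBSB}, but Section~\ref{sec:ex} shows that some such restriction is unavoidable if the feedback is left unchanged.

Several ingredients are borrowed. Running a model between updates is standard in networked control \cite{MA03}. Covariance resetting and projection in the information metric come from adaptive control \cite{GS84}, as does the idea that an estimate need only explain the closed-loop data \cite{HM99}. Our determinant test adapts the rare switching rule of \cite{APS11}. Passing to the limit set to exploit detectability is as in \cite{SBASG}, and the compactness argument of Section~\ref{sec:prop} is that of Fenichel's uniformity lemma \cite{Fen71}.

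\smallskip
{\it Notation}.
The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $|x|_\At=\dist(x,\At)$. A prime stands for transposition. For $S$ in the set $\sym$ of positive-definite matrices, $S_{\min}$ is its least eigenvalue and $|x|_S=\sqrt{x'Sx}$. Signals with jumps are right-continuous. The letters $c,\gamma,\omega$ denote positive constants that may change from one statement to the next.

\section{Problem statement and preliminaries}

\subsection{System stabilization}

The plant has state $x\in\R^n$, input $u\in\R^p$ and output $y\in\R^m$:
\begin{equation}\label{syst}
\dot x=f(x,u):=A(u)x+b(u),\qquad y=C(u)x.
\end{equation}

\begin{assumption}\label{ass:stab}
The maps $A,b,C$ are locally Lipschitz. A locally Lipschitz feedback $\lambda$ is given on an open set $\DD\subset\R^n$, and the flow $\varphi_t$ of $F(x)=f(x,\lambda(x))$ is forward complete in $\DD$. A nonempty compact set $\At\subset\DD$, the target, is Lyapunov stable for this flow and attracts every point of $\DD$.
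\end{assumption}

The target is \emph{locally exponentially stable} (LES) if $|\varphi_t(\zeta)|_\At\le\gamma\e^{-\omega t}|\zeta|_\At$ for $\zeta$ near $\At$. In \cite{SBSB}, $\At=\{0\}$ is LES, $\lambda(0)=0$, and $A,C$ are polynomial. (The map $b$ is there said to be continuous, but the proof uses a Lipschitz constant of $f$.)

By the converse Lyapunov theorem for compact sets \cite{TP00}, there is a smooth proper function $V:\DD\to\R_+$ with
\begin{equation}\label{E:V}
V^{-1}(0)=\At,\qquad \nabla V(x)'F(x)\le-V(x).
\end{equation}
The sublevel sets $\DD(R)=\{V\le R\}$ are compact and forward invariant. We call $u_\zeta(t)=\lambda(\varphi_t(\zeta))$ the \emph{nominal input} issued from $\zeta\in\DD$.

\begin{assumption}\label{ass:an}
For each $\zeta\in\DD$, the maps $A\circ u_\zeta$ and $C\circ u_\zeta$ are real analytic on $(0,+\infty)$.
\end{assumption}

This holds when $A,b,C$ and $\lambda$ are analytic, for instance for a bilinear system with a polynomial feedback. For an analytic plant and $\At=\{0\}$, it can always be arranged by an arbitrarily small change of $\lambda$ (Proposition~\ref{prop:dense}).

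\subsection{Observability}

Let $\Phi_u(t,\sigma)$ be the transition matrix of $\dot w=A(u(t))w$. We use the forward Gramian
\[
\Gram_u(\sigma,t)=\int_\sigma^t\Phi_u(r,\sigma)'C(u(r))'C(u(r))\Phi_u(r,\sigma)\dd r.
\]
For nominal inputs, write $\Phi_\zeta(t)=\Phi_{u_\zeta}(t,0)$ and $G_t(\zeta)=\Gram_{u_\zeta}(0,t)$. Both are continuous in $(\zeta,t)$. The errors that $u_\zeta$ never reveals form the subspace
\[
\NN_\zeta=\{w\in\R^n: C(u_\zeta(t))\Phi_\zeta(t)w=0\ \text{ for all }t\ge0\}.
\]

\begin{definition}
System \eqref{syst} is \emph{observable on $\At$} if $\NN_\zeta=\{0\}$ for all $\zeta\in\At$. It is \emph{detectable on $\At$} if $\Phi_\zeta(t)w\to0$ as $t\to+\infty$, for all $\zeta\in\At$ and $w\in\NN_\zeta$.
\end{definition}

If $\At=\{0\}$ and $\lambda(0)=0$, these are the usual properties of the pair $(C(0),A(0))$.

By an \emph{estimator} we mean a rule that builds $z(t)\in\DD$ from an initial guess $z(0)=z_0$ and the output measured before time $t$. We call it \emph{transparent} if it returns $z(t)=\varphi_t(z_0)$ when it receives the nominal output $t\mapsto C(u_{z_0}(t))\varphi_t(z_0)$. With such an estimator and a correct guess, the loop $u=\lambda(z)$ reproduces the state feedback loop exactly.

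\begin{definition}
\emph{Certainty equivalence holds on} $\KK\subset\DD$ if there are a transparent estimator and a function $\beta$ of class $\mathcal{KL}$ with the following property. For all $x_0,z_0\in\KK$, system \eqref{syst} with $u=\lambda(z)$ has a unique maximal solution, which is defined on $\R_+$ and satisfies
\begin{equation}\label{E:KL}
|x(t)|_\At+|x(t)-z(t)|\le\beta\big(|x_0|_\At+|x_0-z_0|,\,t\big).
\end{equation}
\end{definition}

\textit{Problem statement.}
Determine when certainty equivalence holds on all compact subsets of $\DD$, and realize it with a finite-dimensional hybrid estimator.

\subsection{Kalman-like observer}

As in \cite{SBSB}, measurements are processed by
\begin{equation}\label{E:obs}
\begin{aligned}
\dot\xhat&=f(\xhat,u)-S^{-1}C(u)'(C(u)\xhat-y),\\
\dot S&=-A(u)'S-SA(u)-\theta S+C(u)'C(u),
\end{aligned}
\end{equation}
where $S\in\sym$ and $\theta\ge0$. Put $\eps=\xhat-x$. Differentiation gives $\frac{\mathrm d}{\mathrm dt}|\eps|_S^2=-\theta|\eps|_S^2-|C(u)\eps|^2$, so that for $\sigma\le t$,
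\begin{equation}\label{E:W}
|\eps(t)|^2_{S(t)}\le\e^{-\theta(t-\sigma)}|\eps(\sigma)|^2_{S(\sigma)}.
\end{equation}
Variation of constants gives
\begin{equation}\label{E:S}
\e^{\theta(t-\sigma)}\Phi_u(t,\sigma)'S(t)\Phi_u(t,\sigma)\ge S(\sigma)+\Gram_u(\sigma,t),
\quad\text{with equality if }\theta=0.
\end{equation}
Set $q=|\eps|_S/\sqrt{S_{\min}}\ge|\eps|$, and suppose that $\|A(u)\|\le a$ along the trajectory. Combining \eqref{E:W} with either term on the right of \eqref{E:S}, we obtain
\begin{align}
q(t)&\le\e^{a(t-\sigma)}q(\sigma),\label{E:q0}\\
q(t)&\le g^{-1/2}\,\e^{a(t-\sigma)-\theta\sigma/2}\,|\eps(0)|_{S(0)}
\qquad\text{if }\Gram_u(\sigma,t)\ge g\Id,\ g>0.\label{E:q1}
\end{align}
Note that \eqref{E:q0} involves neither the gain nor any observability property.

\section{Output feedback without control templates}

\subsection{Model-based hold}

Fix a sublevel set $\Omega$ of $V$. For $S\in\sym$ and $\xi\in\R^n$, select a point $\pi_S(\xi)$ of $\Omega$ that is nearest to $\xi$ for the norm $|\cdot|_S$. By the triangle inequality,
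\begin{equation}\label{E:proj}
|\pi_S(\xi)-x|_S\le2|\xi-x|_S\qquad\text{if }x\in\Omega\text{ or }\xi\in\Omega.
\end{equation}
The feedback is evaluated on a copy $z$ of the plant, which is reset from time to time:
\begin{equation}\label{E:hold}
u=\lambda(z),\qquad \dot z=f(z,u)\ \text{ between resets},\qquad z^+=\pi_S(\xhat)\ \text{ at resets}.
\end{equation}
If $z$ starts in $\Omega$ it stays there, so $u$ is bounded and no variable escapes in finite time. Between resets the input is nominal, and the error $w=x-z$ obeys $\dot w=A(u)w$. It remains to choose the reset times.

\subsection{Output feedback design}

Under detectability alone, a reset changes the input, and the new input may reveal an error that the old one concealed. We therefore keep resetting until an input brings little new information, and then let that input run. A \emph{cycle} with parameters $(\Omega,\Delta,T,\eta)$ is the following procedure, in which time is counted from the start of the cycle.
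\begin{enumerate}
\item Set $\xhat=z$ and $S=\eta\Id$. Run \eqref{E:obs} with $\theta=0$, together with \eqref{E:hold}.
\item At the times $j\Delta$, $j=1,2,\dots$, reset $z$ if
\begin{equation}\label{E:test}
\det S(j\Delta)>\eta^{-1/2}\det S((j-1)\Delta).
\end{equation}
Once this test has failed, make no further reset during the cycle.
\item End the cycle at time $T$.
\end{enumerate}
The first cycle starts at $t=0$, and only $z$ is passed from one cycle to the next. Our main result, proved in Section~\ref{sec:proof}, reads as follows.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:stab} and \ref{ass:an}, the following are equivalent:
\begin{enumerate}[(i)]
\item system \eqref{syst} is detectable on $\At$;
\item certainty equivalence holds on some neighborhood of $\At$;
\item certainty equivalence holds on every compact subset of $\DD$.
\end{enumerate}
If $\DD=\R^n$, they are also equivalent to:
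\begin{enumerate}[(i)]\setcounter{enumi}{3}
\item certainty equivalence holds on $\R^n$.
\end{enumerate}
In (iii), the estimator can be taken to repeat one cycle, with at most $2n$ resets per cycle. For the estimators constructed in (iii) and (iv), on each compact set of admissible initial conditions, $|x(t)-z(t)|\le\gamma\e^{-\omega t}|x_0-z_0|$. If $\At$ is LES, then \eqref{E:KL} holds on such a set with $\beta(r,t)=\gamma\e^{-\omega t}r$.
\end{theorem}

Under observability the test is not needed. Consider the closed loop
\begin{equation}\label{E:loop}
\left\{
\begin{aligned}
&\eqref{syst},\ \eqref{E:obs},\quad u=\lambda(z),\quad\dot z=f(z,u),\quad\dot s=1,&&s\in[0,\Delta],\\
&(x,\xhat,S)^+=(x,\xhat,S),\quad z^+=\pi_S(\xhat),\quad s^+=0,&&s=\Delta.
\end{aligned}
\right.
\end{equation}
This is the loop of \cite{SBSB}, with $z$ in place of the template and its scaling and rotation variables.

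\begin{theorem}\label{th:kalman}
Let Assumption~\ref{ass:stab} hold, and suppose that $G_\tau(\zeta)>0$ for all $\tau>0$ and $\zeta\in\At$. Let $R\ge1$, $\Omega=\DD(R+1)$, $\delta>0$, and let $\LL\subset\DD(R)\times\R^n\times\sym$ be compact. Set $\mathcal Z=\Omega\times[0,\Delta]$ if Assumption~\ref{ass:an} holds, and $\mathcal Z=\At\times\{0\}$ otherwise.

There is $\Delta^*>0$ such that each $\Delta\in(0,\Delta^*]$ admits $\theta^*>0$ with the following property. For each $\theta\ge\theta^*$ there are $\gamma>0$ and $\beta\in\mathcal{KL}$ such that the solutions of \eqref{E:loop} with $(x_0,\xhat_0,S_0,z_0,s_0)\in\LL\times\mathcal Z$ satisfy, with $d_0=|\xhat_0-x_0|+|z_0-x_0|$:
\begin{enumerate}[(a)]
\item $|\xhat(t)-x(t)|+|z(t)-x(t)|\le\gamma\e^{-\theta t/2}d_0$ for $t\ge0$;
\item $|x(t)|_\At\le\beta(|x_0|_\At+d_0,t)$ for $t\ge0$, where $\beta(r,t)=\gamma\e^{-\omega t}r$ if $\At$ is LES;
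\item $|x(t)-\varphi_t(x_0)|\le\delta$ for $0\le t\le1/\delta$.
\end{enumerate}
If moreover $\At=\{0\}$ is LES and $\lambda(0)=0$, then
\begin{equation}\label{E:LES}
|(x,\xhat,z,S-S_\infty)(t)|\le\gamma\e^{-\omega t}|(x_0,\xhat_0,z_0,S_0-S_\infty)|,
\end{equation}
where $A(0)'S_\infty+S_\infty A(0)+\theta S_\infty=C(0)'C(0)$.
\end{theorem}

When $\At$ is a point, or under Assumption~\ref{ass:an}, the hypothesis on $G_\tau$ is just observability on $\At$. Inequality \eqref{E:LES} is the estimate that \cite[Theorem~3.4]{SBSB} obtains by means of templates.

\section{Observability of the nominal inputs}\label{sec:prop}

\subsection{From the target to the basin}

\begin{theorem}\label{th:prop}
Let Assumptions~\ref{ass:stab} and \ref{ass:an} hold, and let $\Omega$ be a sublevel set of $V$.
\begin{enumerate}[(i)]
\item If \eqref{syst} is observable on $\At$, then $G_\Delta(\zeta)>0$ for all $\Delta>0$ and $\zeta\in\DD$.
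\item If \eqref{syst} is detectable on $\At$, there are $\Gamma\ge1$ and $\omega>0$ with the following property. For all $\Delta,T>0$ there is $\ell>0$ such that
\begin{equation}\label{E:det}
|\Phi_\zeta(t)w|\le\Gamma\e^{-\omega t}|w|+\ell\sqrt{w'G_\Delta(\zeta)w}
\qquad(\zeta\in\Omega,\ w\in\R^n,\ 0\le t\le T).
\end{equation}
\end{enumerate}
\end{theorem}

The point of \eqref{E:det} is that a measurement of arbitrarily short length $\Delta$ controls the error over an arbitrarily long horizon $T$.

\begin{proof}
By Assumption~\ref{ass:an}, the function $t\mapsto C(u_\zeta(t))\Phi_\zeta(t)w$ is analytic on $(0,+\infty)$. Hence
\begin{equation}\label{E:ker}
\ker G_\Delta(\zeta)=\NN_\zeta\qquad(\Delta>0,\ \zeta\in\DD).
\end{equation}
The set $\NN=\{(\zeta,w):w\in\NN_\zeta\}$ is closed in $\DD\times\R^n$, and forward invariant under $(\zeta,w)\mapsto(\varphi_t(\zeta),\Phi_\zeta(t)w)$. The compact sets
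\[
K_r=\{(\zeta,w)\in\NN: V(\zeta)\le r,\ |w|=1\}
\]
decrease to $K_0$ as $r\downarrow0$. So any open set containing $K_0$ contains $K_r$ for some $r>0$.

(i) Here $K_0$ is empty, hence so is $K_r$ for some $r>0$. Let $w\in\NN_\zeta$. For large $t$ we have $\varphi_t(\zeta)\in\DD(r)$, so $\Phi_\zeta(t)w=0$ by invariance. Thus $w=0$, and \eqref{E:ker} concludes.

(ii) By detectability, the open sets $\{(\zeta,w):|\Phi_\zeta(k)w|<1/2\}$, $k=1,2,\dots$, cover $K_0$. Those with $k\le k_1$ already cover $K_r$, for some $k_1$ and some $r>0$. By invariance and homogeneity, an error in $\NN_\zeta$ with $\zeta\in\DD(r)$ is therefore halved repeatedly, at intervals of length between $1$ and $k_1$. By \eqref{E:V}, trajectories starting in $\Omega$ enter $\DD(r)$ in uniformly bounded time, and $A\circ\lambda$ is uniformly bounded along them. It follows that, for some $\Gamma\ge1$ and $\omega>0$,
\[
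|\Phi_\zeta(t)w|\le\tfrac12\Gamma\e^{-\omega t}|w|\qquad(\zeta\in\Omega,\ w\in\NN_\zeta,\ t\ge0).
\]
Now consider the compact set of triples $(\zeta,w,t)$ with $\zeta\in\Omega$, $|w|=1$, $t\in[0,T]$ and $|\Phi_\zeta(t)w|\ge\Gamma\e^{-\omega t}$. On this set $w\notin\NN_\zeta$, so $w'G_\Delta(\zeta)w>0$ by \eqref{E:ker}. The ratio $|\Phi_\zeta(t)w|/\sqrt{w'G_\Delta(\zeta)w}$ is thus bounded there by some $\ell$. This proves \eqref{E:det} for $|w|=1$, hence for all $w$.
\end{proof}

\begin{remark}
The proof does not use the form of the vector field $F$. Apply it to $\dot\zeta=-\zeta$ on $\R^p$, with $u=\zeta$. If $A,C$ are analytic and $(C(0),A(0))$ is observable, then the Gramian of $\e^{-t}\zeta$ on $[0,\Delta]$ is positive-definite, uniformly for bounded $\zeta$. So $v_\Delta(s)=(\e^{-s},0,\dots,0)$ is a control template family in the sense of \cite[Definition~3.2]{SBSB} for all these systems at once, whatever their dimension or degree.
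\end{remark}

\subsection{Feedbacks with analytic nominal inputs}

\begin{proposition}\label{prop:dense}
Let Assumption~\ref{ass:stab} hold with $\At=\{0\}$ and $A,b,C$ analytic. For every continuous $h:\DD\setminus\{0\}\to(0,+\infty)$, there is a feedback $\tilde\lambda$ with $\tilde\lambda(0)=\lambda(0)$ and $|\tilde\lambda-\lambda|\le h$ that satisfies Assumptions~\ref{ass:stab} and \ref{ass:an} for the same $\At$ and $\DD$. If the origin is LES for $\lambda$, it is LES for $\tilde\lambda$.
\end{proposition}

\begin{proof}
Decrease $h$ so that $h(x)\le|x|^2$, and so that $|u-\lambda(x)|\le h(x)$ implies $\nabla V(x)'f(x,u)\le-V(x)/2$. Take a locally finite smooth partition of unity $(\psi_i)_{i\ge1}$ on $\DD\setminus\{0\}$, with compact supports. Near the support of $\psi_i$, let $\lambda_i$ be a mollification of $\lambda$. Choose its radius less than the distance from that support to $0$, and so small that $(1+|\nabla\psi_i|)|\lambda_i-\lambda|\le2^{-i-1}h$ on that support. Then $\lambda^\sharp=\sum\psi_i\lambda_i$ is smooth and within $h/2$ of $\lambda$. Its differential $\sum\psi_iD\lambda_i+\sum(\lambda_i-\lambda)\nabla\psi_i'$ is bounded near $0$.

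Whitney's theorem \cite{Whi34} states that a $C^1$ map on an open subset of $\R^n$ can be approximated by an analytic one, together with its differential, within any positive continuous tolerance. Apply it to $\lambda^\sharp$ with tolerance $h/2$, and extend the result $\tilde\lambda$ by $\tilde\lambda(0)=\lambda(0)$. This map is continuous and has a bounded differential near $0$, so it is locally Lipschitz. Along the new closed loop $\dot V\le-V/2$, which gives Assumption~\ref{ass:stab}. By uniqueness, a nonzero trajectory never reaches $0$, so it solves an analytic equation. This gives Assumption~\ref{ass:an}.

In the LES case, pick $T_0$ with $|\varphi_{T_0}(x)|\le|x|/2$ near $0$. The two vector fields differ by $O(|x|^2)$. By Gr\"onwall's inequality, the new flow satisfies $|\tilde\varphi_{T_0}(x)|\le3|x|/4$ near $0$, so the origin is LES for it.
\end{proof}

\section{Separation principle}\label{sec:proof}

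After some preliminaries, Steps~1 to 3 prove Theorem~\ref{th:main}, and Step~4 proves Theorem~\ref{th:kalman}. Throughout, $w=x-z$.

\smallskip
{\sc Step~0}: \textit{Preliminaries.}
Given a sublevel set $\Omega$, let $a$ bound $\|A\circ\lambda\|$ and $\|C\circ\lambda\|$ on $\Omega$, and let $L$ be a Lipschitz constant of $F$ on $\Omega$. Call $\tau\in(0,1]$ \emph{short} if $\e^{a\tau}\le2$. For inputs with values in $\lambda(\Omega)$, transition matrices over a short time and their inverses have norm at most $2$.

If $\Omega=\DD(R+1)$, then $\nabla V(x)'f(x,u)$ is bounded on $\Omega\times\lambda(\Omega)$. So there is a short $\tau_0$ such that, for all these inputs,
\begin{equation}\label{E:stay}
x(0)\in\DD(R)\quad\Longrightarrow\quad x(t)\in\DD(R+\tfrac12)\ \text{ for }t\in[0,\tau_0].
\end{equation}

\begin{lemma}\label{lem:pert}
For every $\omega_1>0$ there is $\beta\in\mathcal{KL}$ with the following property. Let $d\ge0$, and let $\xi:\R_+\to\Omega$ be piecewise continuous and satisfy
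\[
\xi(t)=\xi(0)+\int_0^tF(\xi(r))\dd r+P(t),\qquad|P(t+h)-P(t)|\le d\,\e^{-\omega_1t}\quad(t,h\ge0).
\]
Then $|\xi(t)|_\At\le\beta(|\xi(0)|_\At+d,t)$. If $\At$ is LES, one may take $\beta(r,t)=\gamma\e^{-\omega t}r$.
\end{lemma}

\begin{proof}
Let $U=|\cdot|_\At$ if $\At$ is LES, and $U=V$ otherwise. Then $U$ is Lipschitz on $\Omega$, and $U\circ\varphi_t\le\gamma_0\e^{-\omega_0t}U$ there for some $\gamma_0,\omega_0>0$. In the LES case this follows from $|\varphi_t(\zeta)|_\At\le\e^{Lt}|\zeta|_\At$, because $\Omega$ reaches any neighborhood of $\At$ in bounded time.

Gr\"onwall's inequality gives $|\xi(t+h)-\varphi_h(\xi(t))|\le\e^{Lh}d\,\e^{-\omega_1t}$. Pick $T_0>0$ with $\gamma_0\e^{-\omega_0T_0}\le1/2$. For $h\in[0,T_0]$,
\[
U(\xi(t+h))\le\gamma_0\e^{-\omega_0h}U(\xi(t))+c\,d\,\e^{-\omega_1t}.
\]
Iterating with $h=T_0$ yields $U(\xi(t))\le\gamma\e^{-\omega t}(U(\xi(0))+d)$. Finally, on $\Omega$ we have $U\le c|\cdot|_\At$ and $|\cdot|_\At\le\alpha\circ U$ for some $\alpha$ of class $\mathcal K_\infty$.
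\end{proof}

{\sc Step~1}: \textit{One cycle contracts the error.}
In Steps~1 to 3, Assumptions~\ref{ass:stab} and \ref{ass:an} are in force.

\begin{lemma}\label{lem:cycle}
Suppose that \eqref{syst} is detectable on $\At$. Let $\Omega$ be a sublevel set, $\tau$ a short time, $\Delta=\tau/(2n+1)$ and $\kappa\in(0,1)$. There are $T\ge2$ and $\eta\in(0,1]$ such that every cycle with $z(0)\in\Omega$ has the following properties.
\begin{enumerate}[(a)]
\item There are at most $2n$ resets, all before time $\tau$, and $|\eps|\le2|w(0)|$ on $[0,\tau]$.
\item For $t\le\tau$, we have $|w(t)|\le8|w(0)|$, provided that $x\in\Omega$ or $\xhat\in\Omega$ at each reset up to time $t$.
\item If $x\in\Omega$ or $\xhat\in\Omega$ at every reset, then $|w|\le8\Gamma|w(0)|$ on $[0,T]$, and
\[
|w(T)|\le\kappa|w(0)|,\qquad V(z(T))\le\kappa.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\Gamma,\omega$ from Theorem~\ref{th:prop}. Choose $T\ge2$ such that
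\[
4\Gamma\e^{-\omega(T-1)}\le\kappa/2,\qquad\e^{-(T-1)}\max_\Omega V\le\kappa.
\]
Then take $\ell$ from \eqref{E:det}, and choose $\eta\in(0,1]$ such that
\[
\eta^{-1/2}\ge(4+16a^2)^n,\qquad2^{n+1}\ell\,\eta^{1/4}\le\kappa/2.
\]
Put $\rho=|w(0)|=|\eps(0)|$. On $[0,\tau]$, \eqref{E:W} and \eqref{E:S} give
\begin{equation}\label{E:burst}
|\eps|_S^2\le\eta\rho^2,\qquad\tfrac\eta4\Id\le S\le(4+16a^2)\Id.
\end{equation}
In particular $|\eps|\le2\rho$. If \eqref{E:test} held for $j=1,\dots,2n+1$, we would get $\det S(\tau)>\eta^{n-(2n+1)/2}=\eta^{-1/2}$, contrary to \eqref{E:burst}. This proves (a).

By \eqref{E:proj} and \eqref{E:burst}, at time $0$ and just after each reset at which $x\in\Omega$ or $\xhat\in\Omega$,
\begin{equation}\label{E:after}
|w|_S^2\le4\eta\rho^2,\qquad|w|\le4\rho.
\end{equation}
Without a reset, $|w|$ at most doubles in time $\tau$. This proves (b).

For (c), let $j$ be the first index at which the test fails. Put $\sigma=(j-1)\Delta\le1$ and $\zeta=z(\sigma)$. Then \eqref{E:after} holds at time $\sigma$, and $u(t)=u_\zeta(t-\sigma)$ on $[\sigma,T]$. By \eqref{E:S} and the failure of the test,
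\[
\det\big(S(\sigma)+G_\Delta(\zeta)\big)=\big(\det\Phi_\zeta(\Delta)\big)^2\det S(j\Delta)\le4^n\eta^{-1/2}\det S(\sigma).
\]
All eigenvalues of $\Id+S(\sigma)^{-1/2}G_\Delta(\zeta)S(\sigma)^{-1/2}$ are at least $1$, so each is bounded by their product. Hence $G_\Delta(\zeta)\le4^n\eta^{-1/2}S(\sigma)$, and \eqref{E:after} gives
\[
w(\sigma)'G_\Delta(\zeta)w(\sigma)\le4^{n+1}\eta^{1/2}\rho^2.
\]
Inserting this in \eqref{E:det}, we find
\[
|w(t)|\le\big(4\Gamma\e^{-\omega(t-\sigma)}+\kappa/2\big)\rho\qquad(\sigma\le t\le T).
\]
Together with (b) and the choice of $T$, this yields both bounds on $w$. Finally $V(z(T))\le\e^{-(T-\sigma)}V(\zeta)\le\kappa$.
\end{proof}

{\sc Step~2}: \textit{Equivalence of (i), (ii) and (iii).}
Both (iii) and (iv) clearly imply (ii). Assume (ii), and let $\zeta\in\At$ and $w_0\in\NN_\zeta$, with $w_0$ small. Under the input $u_\zeta$, the trajectory $x(t)=\varphi_t(\zeta)+\Phi_\zeta(t)w_0$ produces the nominal output. By transparency, this trajectory and $z(t)=\varphi_t(\zeta)$ form the closed-loop solution. Then \eqref{E:KL} forces $\Phi_\zeta(t)w_0\to0$, and (i) follows by linearity.

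Assume (i), and let $\KK\subset\DD$ be compact. Take $R\ge1$ with $\KK\subset\DD(R)$, and set $\Omega=\DD(R+1)$. Choose $\kappa\in(0,1/2]$ such that
\begin{equation}\label{E:kappa}
2\kappa\diam\Omega<\dist\big(\DD(\tfrac12),\R^n\setminus\DD(R)\big).
\end{equation}
Repeat the cycle that Lemma~\ref{lem:cycle} provides for $\tau=\tau_0$. This estimator is transparent: under the nominal output $\xhat=z\in\Omega$ at all times, so resets have no effect.

Suppose that a cycle starts with $x\in\DD(R)$ and $z\in\Omega$. By \eqref{E:stay}, $x\in\Omega$ at every reset, so Lemma~\ref{lem:cycle}(c) applies. At the end of the cycle $z\in\DD(1/2)$ and $|w|\le\kappa\diam\Omega$, so $x\in\DD(R)$ again by \eqref{E:kappa}. By induction, for $x_0,z_0\in\KK$,
\[
|w(t)|\le8\Gamma\,2^{-i}|w(0)|\qquad\text{for }t\in[iT,(i+1)T].
\]
Up to sign, the jumps of $z$ are those of $w$, and there are at most $2n$ per cycle. Lemma~\ref{lem:pert} therefore applies to $\xi=z$, with $P$ the sum of the jumps and $d=c|w(0)|$. Since $|x|_\At\le|z|_\At+|w|$ and $|z_0|_\At\le|x_0|_\At+|w(0)|$, we obtain \eqref{E:KL}, with an exponential $\beta$ in the LES case.

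\begin{remark}
This estimator tolerates measurement noise. If $y=C(u)x+\nu$, then $\frac{\mathrm d}{\mathrm dt}|\eps|_S^2\le|\nu|^2$. So \eqref{E:burst}, and with it Lemma~\ref{lem:cycle}, holds with $\rho=|w(0)|+\eta^{-1/2}\|\nu\|_\infty$ in place of $|w(0)|$. If $\|\nu\|_\infty\le\sqrt\eta\diam\Omega$, the induction goes through by \eqref{E:kappa}, and $|w(t)|\le\gamma(\e^{-\omega t}|w(0)|+\|\nu\|_\infty)$.
\end{remark}

{\sc Step~3}: \textit{The global case.}
Assume (i) and $\DD=\R^n$. Choose sublevel sets $\DD(1)\subset\Omega_1\subset\Omega_2\subset\cdots$ such that $\Omega_k\supset\{|x|\le16^k\}$. Choose $\tau_k$ short for $\Omega_k$, and so small that $|x(t)|\le2|x(0)|+1$ on $[0,\tau_k]$ for all $x(0)\in\R^n$ and all inputs with values in $\lambda(\Omega_k)$. This is possible because $f$ is affine in $x$. The \emph{cycle of level $k$} is the one given by Lemma~\ref{lem:cycle} for $\Omega_k$, $\tau_k$ and $\kappa=8^{-k}$.

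The estimator works in rounds. A round starts with a cycle of the least level $k$ such that $z\in\Omega_k$. If a reset is due in a cycle of level $k$ while $\xhat\notin\Omega_k$, that cycle is aborted, $z$ is left unchanged, and a cycle of level $k+1$ starts. The round ends when a cycle is completed. Transparency holds as before. All resets that are carried out have $\xhat\in\Omega_k$, so the provisos of Lemma~\ref{lem:cycle} are met.

Consider a round that starts at level $k\ge1$ from $(x,w)=(\bar x,\bar w)$. After $i$ aborted cycles,
\[
|w|\le8^i|\bar w|,\qquad|x|+1\le2^i(|\bar x|+1).
\]
At the test times of the next cycle, Lemma~\ref{lem:cycle}(a) then gives $|\xhat|\le2\cdot8^i(|\bar x|+|\bar w|+1)$. This is at most $16^{k+i}$ as soon as $2^i\ge|\bar x|+|\bar w|+1$. Hence the round ends after a number $i$ of aborted cycles that is bounded on bounded sets of $(\bar x,\bar w)$. At its end,
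\[
|w|\le8^{-k-i}\,8^i|\bar w|\le|\bar w|/8,\qquad z\in\DD(1).
\]

Now let $(x_0,z_0)$ range over a compact set. By the last display, all rounds start in one bounded set, so only finitely many levels occur. Therefore $z$ stays in a fixed sublevel set. The duration of a round lies between $2$ and a constant, its number of resets is bounded, and $|w|\le c|\bar w|$ throughout it. Thus $|w(t)|\le\gamma\e^{-\omega t}|w(0)|$, and Lemma~\ref{lem:pert} gives \eqref{E:KL} on this compact set as in Step~2. The estimator does not depend on the compact set. So the closed loop is uniformly globally stable and uniformly globally attractive with respect to $|x|_\At+|w|$, which is equivalent to a bound \eqref{E:KL} on all of $\R^n$. Theorem~\ref{th:main} is proved.

\smallskip
{\sc Step~4}: \textit{Periodic resets.}
We turn to Theorem~\ref{th:kalman}. Let $c_1>0$ be such that $|f(x,\lambda(z))-F(x)|\le c_1|x-z|$ for $x,z\in\Omega$. Choose $\Delta^*\in(0,\tau_0/2]$ with $2c_1\e^{L/\delta}\Delta^*\diam\Omega\le\delta/2$, and fix $\Delta\le\Delta^*$.

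By continuity and compactness, there are $g>0$ and $r\in(0,1/2]$ such that $G_{\Delta/2}\ge g\Id$ on $\DD(2r)$. Under Assumption~\ref{ass:an}, Theorem~\ref{th:prop}(i) lets us require this inequality on all of $\Omega$. Choose $h>0$ with $c_1\e^{L/\delta}h/\delta\le\delta/2$, and such that $x,z\in\Omega$ and $|x-z|\le h$ imply
\begin{equation}\label{E:h}
\nabla V(x)'f(x,\lambda(z))\le-V(x)+r/2,\qquad|V(z)-V(x)|\le r.
\end{equation}
Set $T=2+\log((2R+1)/r)$. Let $t_1\in[\Delta,2\Delta]$ be the first reset time not less than $\Delta$, and let $t_k=t_1+(k-1)\Delta$. Put $c_2=g^{-1/2}\e^{aT}\max_\LL\|S_0\|^{1/2}$, and choose $\theta^*>2a$ such that
\[
4c_2\,\e^{-\theta^*\Delta/4}\max_\LL|\xhat_0-x_0|\le h.
\]
We claim that for $\theta\ge\theta^*$ and all $k\ge1$,
\begin{equation}\label{E:ind}
x([0,t_k])\subset\DD(R+\tfrac12),\qquad q(t_k)\le c_2\,\e^{-\frac\theta2\max\{\Delta/2,\;t_k-T\}}|\eps(0)|.
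\end{equation}

The input is nominal on each interval $[t_k-\Delta/2,t_k)$. For $k=1$, its Gramian there is at least $g\Id$. Indeed, either Assumption~\ref{ass:an} holds, or $t_1=\Delta$ and $z\in\At$ on $[0,\Delta)$. So \eqref{E:q1} with $\sigma=t_1-\Delta/2$ gives the second part of \eqref{E:ind} for every $k$ with $t_k\le T$. For $k=1$, the first part follows from \eqref{E:stay}.

Suppose that \eqref{E:ind} holds up to the index $k$. By \eqref{E:proj}, for $i\le k$,
\begin{equation}\label{E:wq}
|w(t)|\le4q(t_i)\le h\qquad\text{on }[t_i,t_{i+1}).
\end{equation}
By \eqref{E:h}, $x$ cannot leave $\DD(R+1/2)$ during $[t_1,t_{k+1}]$, and on this interval
\[
V(x(t))\le(R+\tfrac12)\e^{-(t-t_1)}+r/2.
\]
It remains to bound $q(t_{k+1})$ when $t_{k+1}>T$. In that case $\sigma=t_{k+1}-\Delta/2\ge T-1$, while $t_1\le1$. Hence $V(x(\sigma))\le r$ and $z(\sigma)\in\DD(2r)$. Thus $\Gram_u(\sigma,t_{k+1})\ge g\Id$, and \eqref{E:q1} completes the induction.

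For $t\ge t_1$, assertion (a) follows from \eqref{E:ind}, \eqref{E:wq} and \eqref{E:q0}. For $t<t_1$, \eqref{E:q0} and \eqref{E:proj} give $|\eps|\le2q(0)$ and $|w|\le\max\{2|x_0-z_0|,8q(0)\}$, and $q(0)\le c|\eps(0)|$ on $\LL$. This proves (a).

Next, let $P(t)=\int_0^t(f(x,u)-F(x))$, so that $|\dot P|\le c_1|w|$. Lemma~\ref{lem:pert} with $\xi=x$ gives (b). On $[0,1/\delta]$ we have $|P|\le c_1(2\Delta\diam\Omega+h/\delta)$. Gr\"onwall's inequality and the choice of $\Delta^*$ and $h$ then give (c).

Finally, let $\At=\{0\}$ be LES and $\lambda(0)=0$. As $\theta>2a$, the matrix $S_\infty$ is well defined. The difference $E=S-S_\infty$ satisfies
\[
\dot E=-A(u)'E-EA(u)-\theta E+O(|z|).
\]
The homogeneous equation contracts at rate $\theta-2a$, so (a) and (b) imply \eqref{E:LES}. Theorem~\ref{th:kalman} is proved.

\section{Examples}\label{sec:ex}

\textit{A limit cycle.}
In $\R^2$, let $\dot x=x+u$ and $y=u'x$. Every constant input leaves an unstable direction unobserved, so no control template exists. Let $J$ be the rotation by $\pi/2$ and $\lambda(x)=Jx-|x|^2x$. Then $F(x)=(1-|x|^2)x+Jx$, and the unit circle $\At$ is LES with basin $\DD=\R^2\setminus\{0\}$. For $\zeta\in\At$, the input $u_\zeta(t)=(J-\Id)\e^{Jt}\zeta$ rotates, while $\Phi_\zeta(t)=\e^t\Id$. Hence $\NN_\zeta=\{0\}$, and both theorems apply.

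\smallskip
\textit{An unobservable target.}
The bilinear system $\dot x_1=x_1+(1+x_2)u$, $\dot x_2=-x_2+u$, $y=x_1$ is made LES at the origin by $\lambda(x)=-2x_1$. The pair $(C(0),A(0))$ is detectable but not observable, so \cite{SBSB,ABGSS,BS} do not apply. Since $A(0)$ has the eigenvalue $1$, neither does \cite{SBASG}. Theorem~\ref{th:main} gives exponential stabilization from any compact subset of the basin.

\smallskip
\textit{The hold cannot simply be removed.}
Consider
\begin{equation}\label{E:ex}
\dot x=x+u,\qquad y=(1+u)x,
\end{equation}
which is observable at the origin, with $\lambda(x)=-2x$. By Theorem~\ref{th:main}, certainty equivalence holds on $\R$. Now apply $u=\lambda(\xhat)$ directly, with an observer $\dot\xhat=\xhat+u+k(t)(y-(1+u)\xhat)$ whose gain $k$ is continuous. This includes \eqref{E:obs} for every $\theta$. At $\xhat=1/2$ the correction vanishes and $\dot\xhat=-1/2$. If $\xhat(0)=0$, it follows that $\xhat<1/2$ and $u>-1$ throughout. If also $x(0)=2$, then $x(t)\ge1+\e^t$ as long as the solution exists.

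\smallskip
\textit{Smoothness cannot replace analyticity.}
For \eqref{E:ex}, take an odd $C^\infty$ feedback with $|\lambda|\le2$ and $x+\lambda(x)<0$ on $(0,2)$. Let it equal $-4x$ near $0$, $-1$ on $[1/4,1/2]$, and $-2$ on $[1,+\infty)$. The origin is LES with basin $(-2,2)$. Let $z_0=1/2$ and $x_0=7/4$. The nominal input issued from $z_0$ equals $-1$ until the time $t^*=\log(3/2)$, and under this input $y=0$ whatever the state. Every transparent estimator therefore applies $u=-1$ on $[0,t^*]$. Then $x(t^*)=17/8>2$, and $x$ diverges because $|u|\le2$. So Theorem~\ref{th:main} fails without Assumption~\ref{ass:an}, and without that assumption Theorem~\ref{th:kalman} cannot allow an arbitrary $z_0$.

\end{document}
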